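\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vr}{\varrho}
\newcommand{\tl}{\tilde}
\allowdisplaybreaks

\begin{document}

\title{Two States per Cut: The Least Order of Regular Controllers for Adaptive Output Synchronization under Constant Scalar Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how many controller states are needed to synchronize identical, unknown, incrementally output-feedback passive systems in the presence of disturbances.
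Kim and De Persis attach an internal model and a separate adaptive gain to every node or every edge.
We show that one state can often serve both purposes.
For scalar outputs and constant disturbances, we prove that edge controllers of prescribed orders exist if and only if every cut of the graph carries at least two states.
Hence the least total order on $N\geq3$ nodes is the size of a smallest two-edge-connected spanning multigraph. It equals $N$ exactly when the graph is Hamiltonian, and it is NP-hard to compute.
For controllers at the nodes, the least total order is always $N$.
The designs are quadratic and apply to nonlinear systems that are input-to-state stable relative to a compact set and have a globally Lipschitz output.
The lower bound concerns $C^1$ controllers whose states must converge for minimum-phase linear systems of relative degree one, stable or not, and it excludes Nussbaum-type oscillations in first-order controllers.
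For a nonlinear exosystem common to all nodes, we also decide when a copy of the exosystem suffices without an additional adaptive state.
\end{abstract}

\begin{IEEEkeywords}
Output synchronization, incremental output-feedback passivity, controller order, internal model, edge connectivity.
\end{IEEEkeywords}

\section{Introduction}

Passivity arguments explain the synchronization of many networks of nonlinear systems \cite{Arcak07,Stan07}.
Two obstacles arise in applying them.
If the systems have a shortage of passivity, the coupling has to exceed a threshold that depends on the systems and on the graph.
If different disturbances act on different nodes, the controllers have to reproduce the differences of these disturbances.
The usual remedy for the first obstacle is an adaptive gain \cite{Li13,Shafi14,Sun21}, and for the second an internal model \cite{Francis76,DePersis14,Burger15}.
The two were combined in \cite{Bai13}.

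Kim and De Persis \cite{Kim15} gave two such combinations for incrementally output-feedback passive (iOFP) systems, one at the $N$ nodes and one at the $E$ edges.
One advantage that they point out is the low dimension of their node controller, which adds a single state to each internal model.
For constant scalar disturbances, their designs have total orders $2N$ and $E(N+1)$, respectively.
Both numbers can be lowered to $2(N-1)$ by discarding redundant states. For instance, it is enough to place one integrator and one gain on each edge of a spanning tree; see \cite{Yu12} for adaptation on a connected subgraph and \cite{Burbano16} for integral action on a separate layer.
The internal model principle, on the other hand, accounts for only $N-1$ states.
We are not aware of earlier work that narrows the gap between $N-1$ and $2(N-1)$, or that decides whether the states needed for the two tasks must add up.

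We show that they need not add up, and that the graph determines the saving.
The mechanism is visible on a ring.
Orient its edges cyclically, let $\vr_g$ be the difference of the outputs across edge $g$, and generate the flow $v_g$ through this edge by
\begin{align}
	\dot z_g=\vr_g+\vr_g^2,\qquad v_g=z_g+z_g\vr_g. \label{eq:Ring}
\end{align}
The differences of the $z_g$ compensate the disturbances.
Their common part is a circulation, which injects nothing into the nodes and is therefore free for another use.
Since the $\vr_g$ sum to zero around the ring, $\sum_g z_g$ grows at the rate $\sum_g\vr_g^2$, and so the circulation behaves as an adaptive gain.
Thus $N$ states do the work of $2(N-1)$.

The main result (Theorem \ref{thm:Main}) says that, for scalar outputs and constant disturbances, this mechanism achieves everything that is possible.
Edge controllers of given orders exist if and only if each cut carries two states, and node controllers exist if and only if each pair of nodes does.
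The necessity part holds for controllers that may be nonlinear, nonpassive, and designed with full knowledge of the graph. In particular, no number of states elsewhere can make up for one deficient cut.
It has two hypotheses, both met by our designs and by those of \cite{Kim15}.
First, the controllers are $C^1$, and the zero-input output map of each first-order controller has finite or infinite limits at $\pm\infty$.
Second, the controller states are required to converge for every minimum-phase linear system of relative degree one with unit high-frequency gain, including the unstable ones.

The design itself extends to vector outputs and to the nonlinear exosystems of \cite{Kim15}, and it gives two further results that need neither hypothesis.
When all nodes have the same exosystem, node controllers that contain just a copy of it exist if and only if its set of equilibria is unbounded (Proposition \ref{prop:Copy}).
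When this exosystem is linear, skew-symmetric, observable, and has a constant mode, the adaptation of the entire network costs at most one state beyond the internal model bound. This holds at the nodes of any connected graph and at the edges of any Hamiltonian graph (Proposition \ref{prop:OneState}).

A few comments on the origin of the tools are in order.
The storage functions for the nodes and the boundedness argument are those of \cite{Kim15}.
Nonlinear functions of an integrator state replace parameter estimates in nonlinear PI control \cite{Ortega02}, and the freedom of adding a circulation to steady-state edge signals is studied for formation control in \cite{Yue26}.
Deriving necessary conditions for adaptive control from the linearization at a limit point goes back to \cite{Byrnes86}.
Our use of sign changes along the positive real axis is in the spirit of parity interlacing \cite{Youla74}.

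{\it Notation:}
Throughout, $\cG$ is a connected undirected graph with $N\geq2$ nodes, $E$ edges, and weights $a_{ij}=a_{ji}$, positive on the edges and zero elsewhere.
The column of the incidence matrix $B\in\bR^{N\times E}$ for the edge $\{i,j\}$ has the entries $\pm\sqrt{a_{ij}}$ in rows $i$ and $j$, with opposite signs. The Laplacian is $L=BB^\top$.
We write $1_N$ for the vector of ones, $1_N^\perp$ for its orthogonal complement, and $\Pi$ for the orthogonal projector onto $1_N^\perp$.
A symbol without its index denotes the stacked vector, and a tilde denotes the deviation from the average over the nodes, e.g., $\tl y=(\Pi\otimes I_q)y$.
The distance from $x$ to a set $\cX$ is $\|x\|_\cX$.

\section{Problem Formulation}

Each node carries a copy of the system
\begin{align}
	\dot x_i=f(x_i,u_i,d_i),\qquad y_i=h(x_i),\qquad u_i,d_i,y_i\in\bR^q, \label{eq:System}
\end{align}
with $f$ locally Lipschitz and $h$ of class $C^1$.
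The system is iOFP if there are $\sigma\in\bR$ and a $C^1$ function $\Phi(x_i,x_j)$, bounded above and below by class $\cK_\infty$ functions of $\|x_i-x_j\|$, whose derivative along any two copies of \eqref{eq:System} satisfies
\begin{align}
	\dot\Phi\leq\sigma\|y_i-y_j\|^2+(y_i-y_j)^\top(u_i+d_i-u_j-d_j). \label{eq:iOFP}
\end{align}
We call \eqref{eq:System} \emph{admissible} if it is iOFP, $h$ is globally Lipschitz, and it is input-to-state stable (ISS) relative to a compact set. The last condition means that
\begin{align*}
	\|x_i(t)\|_\cX\leq\max\Big\{\beta(\|x_i(0)\|_\cX,t),\ \psi\Big(\sup_{0\leq t'\leq t}\|(u_i(t'),d_i(t'))\|\Big)\Big\}
\end{align*}
for some compact $\cX$, $\beta\in\cK\cL$, and $\psi\in\cK$.
These are the assumptions of \cite[Proposition 3]{Kim15}.
Van der Pol oscillators and Chua's circuits are admissible \cite[Sections IV and V]{Kim15}.

The disturbances come from exosystems $\dot w_i=s_i(w_i)$, $d_i=R_iw_i$, $w_i\in\bR^{m_i}$, where $s_i$ is locally Lipschitz and
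\begin{align}
	s_i(0)=0,\qquad (w-w')^\top(s_i(w)-s_i(w'))\leq0\quad\text{for all }w,w'. \label{eq:Exo}
\end{align}
Their solutions are bounded in forward time.
The \emph{constant scalar case} is the case $q=m_i=1$, $s_i=0$, $R_i=1$.

To treat the two placements of \cite{Kim15} together, we speak of \emph{sites} $g=1,\dots,K$ and set
\begin{align*}
	(K,P,T):=\begin{cases}(N,I_N,L)&\text{for controllers at the nodes,}\\ (E,B,\Pi)&\text{for controllers at the edges.}\end{cases}
\end{align*}
Let $p_g$ be the $g$-th column of $P$.
The controller at site $g$ and its connection to the network are
\begin{align}
	\begin{split}
	\dot z_g&=F_g(z_g,\vr_g),\qquad v_g=H_g(z_g,\vr_g),\qquad z_g\in\bR^{n_g},\\
	\vr&=(P^\top T\otimes I_q)y,\qquad u=-(P\otimes I_q)v,
	\end{split}\label{eq:Contr}
\end{align}
where $F_g$ and $H_g$ are locally Lipschitz.
At a node, $\vr_i=\sum_ja_{ij}(y_i-y_j)$. At an edge, $\vr_g$ is the weighted difference of the two adjacent outputs.
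The \emph{order} $n_g$ may be zero, in which case the controller is static. The \emph{total order} is $n:=\sum_gn_g$.
The controllers may depend on $\cG$ and on the exosystems, but not on \eqref{eq:System}.

The first objective is the conclusion of \cite[Proposition 3]{Kim15}.
\begin{itemize}
	\item[(P1)] For every admissible system and every initial condition, the closed-loop solution is bounded and $\tl y(t)\to0$.
\end{itemize}
In the constant scalar case we also consider the linear systems
\begin{align}
	\dot\theta_i=A_0\theta_i+b_0y_i,\qquad\dot y_i=c_0^\top\theta_i+a_0y_i+u_i+d_i,\qquad A_0\text{ Hurwitz}. \label{eq:Linear}
\end{align}
They are iOFP. Indeed, if $A_0^\top X_0+X_0A_0=-2I$, then \eqref{eq:iOFP} holds with $2\Phi=(y_i-y_j)^2+(\theta_i-\theta_j)^\top X_0(\theta_i-\theta_j)$ and $\sigma=a_0+\|X_0b_0+c_0\|^2/4$.
As they may be unstable, we do not ask that their common motion be bounded. We ask instead for the convergence of the controller, as is customary in adaptive stabilization.
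\begin{itemize}
	\item[(P2)] For every system \eqref{eq:Linear} and every initial condition, the closed-loop solution exists on $[0,\infty)$, $\tl y(t)\to0$, and $z(t)$ has a finite limit.
\end{itemize}
For $q=1$, the controllers are called \emph{regular} if all $F_g,H_g$ are $C^1$ and, whenever $n_g=1$, the function $H_g(\cdot,0)$ has a limit in $[-\infty,\infty]$ at each of $+\infty$ and $-\infty$.
Every $C^1$ controller that is polynomial, or more generally semialgebraic, is regular.

Finally, for controllers at the edges, a \emph{cut} is the set of edges joining a nonempty proper set of nodes to its complement. For controllers at the nodes, a cut is any set of two nodes.
The common name is justified by two facts about the sets $\cC(\zeta):=\{g:p_g^\top\zeta\neq0\}$.
\begin{itemize}
	\item[(C1)] Every cut equals $\cC(\zeta)$ for some nonzero $\zeta\in1_N^\perp$.
	\item[(C2)] For every nonzero $\zeta\in1_N^\perp$, the set $\cC(\zeta)$ contains a cut.
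\end{itemize}
For (C1), take $\Pi$ times the indicator vector of one side (edges), or the difference of two unit vectors (nodes).
For (C2), take the edges leaving the set on which $\zeta$ is largest (edges), or two nonzero entries of $\zeta$ (nodes).
The condition that governs the problem is
\begin{align}
	\sum_{g\in\cC}n_g\geq2\qquad\text{for every cut }\cC. \label{eq:Cut}
\end{align}

\section{Controller Design for Output Synchronization}

All our designs are instances of one scheme.
At each site, choose a locally Lipschitz vector field $\mu_g$ on $\bR^{n_g}$ with the property \eqref{eq:Exo}, a matrix $C_g\in\bR^{q\times n_g}$, and a vector $e_g\in\bR^{n_g}$, subject to the following conditions.
\begin{itemize}
	\item[(A1)] For each disturbance $d(\cdot)$ generated by the exosystems, there are solutions of $\dot\omega_g=\mu_g(\omega_g)$ such that $\sum_g\Pi p_g\otimes C_g\omega_g(t)=(\Pi\otimes I_q)d(t)$ for $t\geq0$.
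	\item[(A2)] $e_g^\top\mu_g(z_g)\geq0$ for all $g$ and $z_g$, and $\sum_g\Pi p_g\otimes C_ge_g=0$.
	\item[(A3)] The vectors $\Pi p_g$ for which $e_g\neq0$ span $1_N^\perp$.
\end{itemize}
Condition (A1) is the internal model property.
Condition (A2) provides a direction in the joint state space of the internal models that does not affect the disagreement, and (A3) says that this direction involves enough sites.
A site with $n_g=0$ has $v_g=0$.

\begin{thm}\label{thm:Design}
Suppose that (A1)--(A3) hold. Then, for any $\gamma_g>0$, the controllers
\begin{subequations}\label{eq:Design}
\begin{align}
	\dot z_g&=\mu_g(z_g)+C_g^\top\vr_g+\gamma_g\|\vr_g\|^2e_g,\\
	v_g&=C_gz_g+\gamma_g(e_g^\top z_g)\vr_g
\end{align}
\end{subequations}
achieve (P1).
In the constant scalar case with all $\mu_g=0$, they also achieve (P2).
\end{thm}

\begin{rem}\label{rem:Source}
The controllers in \cite[Theorems 1 and 2]{Kim15} are obtained by appending one coordinate to each internal model, letting $e_g$ be the unit vector of this coordinate, and setting $C_ge_g=0$.
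In the constant scalar case they are therefore regular and achieve (P1) and (P2).
The new freedom in (A2) is that the terms $C_ge_g$ need only cancel across the network.
\end{rem}

\begin{IEEEproof}
Let \eqref{eq:System} be iOFP, and let $U$ be the function in Lemma \ref{lem:Storage} of the Appendix.
Take the solutions $\omega_g$ from (A1), which are bounded.
Since $T\Pi=T$, conditions (A1) and (A2) give
\begin{align*}
	y^\top(T\otimes I_q)(u+d)=\sum_g\vr_g^\top(C_g\omega_g-v_g),\qquad\sum_g\vr_g^\top C_ge_g=0.
\end{align*}
With a constant $\tau>0$ to be chosen, consider
\begin{align*}
	V:=U(x)+\sum_g\Big(\frac12\|z_g-\omega_g\|^2-\tau e_g^\top z_g\Big).
\end{align*}
By Lemma \ref{lem:Storage}, the property \eqref{eq:Exo} of $\mu_g$, and $e_g^\top\mu_g\geq0$,
\begin{align*}
	\dot V\leq{}&\sigma y^\top(T\otimes I_q)y+\sum_g\Big(\vr_g^\top C_g(\omega_g-z_g)-\gamma_g(e_g^\top z_g)\|\vr_g\|^2\Big)\\
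	&+\sum_g(z_g-\omega_g)^\top\big(C_g^\top\vr_g+\gamma_g\|\vr_g\|^2e_g\big)-\tau\sum_g\big(\vr_g^\top C_ge_g+\gamma_g\|e_g\|^2\|\vr_g\|^2\big)\\
	={}&\sigma y^\top(T\otimes I_q)y-\sum_g\gamma_g\big(\tau\|e_g\|^2+e_g^\top\omega_g\big)\|\vr_g\|^2.
\end{align*}
By (A3) and $\ker T=\operatorname{span}1_N$, the quadratic form $\sum_{g:e_g\neq0}\|\vr_g\|^2$ is positive definite in $\tl y$.
Hence $\dot V\leq-\|\tl y\|^2$ if $\tau$ is large enough.
The function $V$ is bounded below and radially unbounded in $(\tl x,z)$, uniformly in $t$.
It follows that, on the maximal interval of existence, $\tl x$ and $z$ are bounded and $\tl y$ is square integrable.

If the system is admissible, then $\tl y$ is bounded because $h$ is globally Lipschitz. So $u$ is bounded, and by ISS so is $x$.
The solution therefore exists for all $t\geq0$ and $\dot{\tl y}$ is bounded.
Barbalat's lemma gives $\tl y\to0$, which proves (P1).

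Next, take a system \eqref{eq:Linear} in the constant scalar case, with all $\mu_g=0$.
Again $u$ is bounded, so the solution exists for all $t\geq0$.
The variables $(\tl\theta,\tl y,z)$ obey a locally Lipschitz autonomous equation and are bounded. Thus $\tl y$ and $\dot{\tl y}$ are uniformly continuous.
Two applications of Barbalat's lemma give $\tl y\to0$ and $\dot{\tl y}\to0$, and $\tl\theta\to0$ since $A_0$ is Hurwitz.
Consequently $\Pi(u+d)\to0$. As $\vr\to0$, this means that
\begin{align}
	\cD z(t)\to\Pi d,\qquad\text{where }\cD:=[\Pi p_1C_1\ \cdots\ \Pi p_KC_K]. \label{eq:D}
\end{align}
Moreover, $\dot z$ is the sum of $\cD^\top Ty$ and the integrable vector with blocks $\gamma_g\vr_g^2e_g$.
The first term is orthogonal to $\ker\cD$, so the projection of $z$ onto $\ker\cD$ converges.
Together with \eqref{eq:D}, this proves (P2).
\end{IEEEproof}

\subsection{Controllers at the nodes}

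At the nodes, the free direction is an offset common to all inputs.

\begin{cor}\label{cor:Nodes}
Suppose that there are $r\in\bR^q$ and nonzero vectors $e_i\in\bR^{m_i}$ such that $R_ie_i=r$ and $e_i^\top s_i(w)\geq0$ for all $i$ and $w$.
Then (P1) is achieved by the node controllers of order $m_i$
\begin{align*}
	\dot z_i=s_i(z_i)+R_i^\top\vr_i+\gamma_i\|\vr_i\|^2e_i,\qquad u_i=-R_iz_i-\gamma_i(e_i^\top z_i)\vr_i,\qquad\gamma_i>0.
\end{align*}
\end{cor}

\begin{IEEEproof}
Take $\mu_i=s_i$, $C_i=R_i$, and $\omega_i=w_i$ in Theorem \ref{thm:Design}. The sum in (A2) equals $\Pi1_N\otimes r=0$.
\end{IEEEproof}

For example, if $q=1$ and each disturbance is an unknown constant plus sinusoids of known frequencies, then all $N$ adaptive states of \cite[Theorem 1]{Kim15} can be removed.
When the nodes have the same exosystem, we can say exactly when such a removal is possible.

\begin{prop}\label{prop:Copy}
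Let $s_i=s$, $R_i=R$, and $m_i=m_0\geq1$ for all $i$.
Node controllers \eqref{eq:Contr} with $n_i=m_0$ and $F_i(\cdot,0)=s$ that achieve (P1) exist if and only if the set $\{w:s(w)=0\}$ is unbounded.
\end{prop}

\begin{IEEEproof}
Suppose that $s(w^k)=0$ and $\|w^k\|\to\infty$. Passing to a subsequence, let $w^k/\|w^k\|\to e$.
Dividing $(w-w^k)^\top s(w)\leq0$ by $\|w^k\|$ and taking the limit gives $e^\top s(w)\geq0$ for every $w$.
Corollary \ref{cor:Nodes} applies with $e_i=e$.

Conversely, suppose that all zeros of $s$ lie in the interior of a closed ball centered at the origin.
Since $w^\top s(w)\leq0$, the homotopy $(1-\lambda)s(w)-\lambda w$, $0\leq\lambda\leq1$, has no zero on the boundary of the ball.
So $s$ has Brouwer degree $(-1)^{m_0}$ there, and $F_i(\cdot,\vr_i)$ has a zero whenever $\vr_i$ is small.
Choose distinct points $y_1^*,\dots,y_N^*$ so close to the origin that the resulting $\vr_i^*$ are small in this sense.
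Choose $z_i^*$ with $F_i(z_i^*,\vr_i^*)=0$, and put $u_i^*:=-H_i(z_i^*,\vr_i^*)$.

Let $\phi$ be a smooth map such that $\phi(y_i^*)=u_i^*$ for all $i$ and $\phi(y)-y$ has compact support.
The system $\dot y_i=-\phi(y_i)+u_i+d_i$ is iOFP, with $\sigma$ a Lipschitz constant of $\phi$.
It is ISS relative to the ball of radius $\max_y\|\phi(y)-y\|$, and hence admissible.
With $w=0$, the point $(y^*,z^*)$ is a closed-loop equilibrium at which the outputs differ. Thus (P1) fails.
\end{IEEEproof}

\subsection{Controllers at the edges}

At the edges, the free direction is a circulation, and its existence depends on where the states are placed.
The next result is mainly of interest for edges, but its proof covers both placements.

\begin{prop}\label{prop:Sufficiency}
In the constant scalar case, let the orders $n_g$ satisfy \eqref{eq:Cut}.
Then there are controllers of these orders, with $F_g$ and $H_g$ polynomials of degree at most two, that achieve (P1) and (P2).
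\end{prop}

\begin{IEEEproof}
Take $\mu_g=0$ and $C_g=1_{n_g}^\top$.
The matrix $\cD$ in \eqref{eq:D} then consists of $n_g$ copies of the column $\Pi p_g$ for each $g$.
By (C2) and \eqref{eq:Cut}, the vector $\cD^\top\zeta$ has at least two nonzero entries for every nonzero $\zeta\in1_N^\perp$.
Therefore the columns of $\cD$ span $1_N^\perp$, even after any one of them is deleted.
This gives (A1).
It also shows that each column is a linear combination of the others, so $\ker\cD$ is not contained in any coordinate hyperplane.
A real vector space is not a finite union of proper subspaces, and hence $\ker\cD$ contains a vector without zero entries.
Let $e_1,\dots,e_K$ be its blocks. Then (A2) and (A3) hold, and Theorem \ref{thm:Design} applies.
\end{IEEEproof}

\begin{rem}
If edge $g$ is replaced by $n_g$ parallel copies, then \eqref{eq:Cut} says that the resulting multigraph is two-edge-connected.
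The signs of the null vector in the proof orient this multigraph so that it is strongly connected, as in Robbins' theorem \cite{Robbins39}.
In the language of \cite{Davis54}, the signed columns of $\cD$ positively span $1_N^\perp$. The ring \eqref{eq:Ring} corresponds to a positive basis of the least size $N$, and a doubled spanning tree to one of the largest size $2(N-1)$.
The saving has a price: the final flows generally contain a circulation that depends on the transient, so they need not be the flows of least norm.
\end{rem}

\subsection{More on the proposed scheme}

For linear exosystems with a constant mode, the scheme comes within one state of a bound that needs neither regularity nor (P2).
The bound is a version of the internal model principle \cite{Francis76}, and we include its proof for completeness.

\begin{prop}\label{prop:OneState}
Let every node have the exosystem $\dot w_i=Sw_i$, $d_i=Rw_i$, where $S\in\bR^{m_0\times m_0}$ is skew-symmetric and singular and $(R,S)$ is observable.
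Any controllers \eqref{eq:Contr} that achieve (P1) have $n\geq(N-1)m_0$.
Total order $(N-1)m_0+1$ is achievable at the nodes, and also at the edges if $\cG$ has a Hamiltonian cycle.
\end{prop}

In this setting the designs of \cite{Kim15} have total orders $N(m_0+1)$ and $E(Nm_0+1)$.

\begin{IEEEproof}
Take the admissible system $\dot y_i=-y_i+u_i+d_i$ and fix $w(0)$.
The closed-loop solution is bounded, and $w(t)$ returns arbitrarily close to $w(0)$ at arbitrarily large times.
So the positive limit set contains a point whose exosystem state is $w(0)$.
Along the solution through this point, $\tl y\equiv0$. Hence $\vr\equiv0$ and $\tl d\equiv-\tl u$.
Thus every signal $\tl d(\cdot)$ is produced by some solution of $\dot z_g=F_g(z_g,0)$, $g=1,\dots,K$.
By observability, these signals form a vector space of dimension $(N-1)m_0$, and they are determined by their values at finitely many fixed times.
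The map from $z(0)$ to the values of $-\tl u$ at these times is locally Lipschitz on an open subset of $\bR^n$.
Such a map does not increase Hausdorff dimension, so $n\geq(N-1)m_0$.

For the design, number the nodes, or the edges of a Hamiltonian cycle, as $g=1,\dots,N$. All other sites get order zero.
There are nonzero numbers $c_g$ with $\sum_{g=1}^Nc_g\Pi p_g=0$, and $\Pi p_1,\dots,\Pi p_{N-1}$ form a basis of $1_N^\perp$.
Fix a nonzero $e\in\ker S$, so that $e^\top S=0$.
For $g<N$, take $\mu_g(z_g)=Sz_g$, $C_g=R$, and $e_g=c_ge$.
For $g=N$, take $n_N=1$, $\mu_N=0$, $C_N=Re$, and $e_N=c_N$.
Then (A2) and (A3) hold.
To verify (A1), write the $i$-th column of $\Pi$ as $\sum_{g<N}\beta_{gi}\Pi p_g$, and take $\omega_g=\sum_i\beta_{gi}w_i$ for $g<N$ and $\omega_N=0$.
\end{IEEEproof}

\section{Lower Bound on the Controller Order}

We now turn to the necessity of \eqref{eq:Cut}.
The first step is simple: a single state on a cut is tied to the disturbance, which bounds the gain across that cut.
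The difficulty lies with the remaining controllers.
They may be of high order, may supply energy, and may adapt to the system, so they could try to stabilize the weak cut from a distance.
We construct one system for which they fail at all of their equilibria simultaneously.

\begin{thm}\label{thm:Lower}
In the constant scalar case, consider regular controllers of total order $n$ that violate \eqref{eq:Cut}.
Then there are a constant disturbance $d$ and a system \eqref{eq:Linear} of order $4n+3$ with the following property.
The initial conditions $(x(0),z(0))$ for which $\tl y(t)\to0$ and $z(t)$ converges form a set of Lebesgue measure zero.
\end{thm}

\begin{IEEEproof}
Let $\cC$ be a cut with $\sum_{g\in\cC}n_g\leq1$, and write $\cC=\cC(\zeta)$ as in (C1).

{\it (Removal of the common motion):}
Factor $T=\Gamma^\top\Gamma$ with $\Gamma\in\bR^{(N-1)\times N}$. Then $\ker\Gamma=\operatorname{span}1_N$, and $\zeta=\Gamma^\top\hat\zeta$ for some $\hat\zeta\neq0$.
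Let $M:=\Gamma P$ have columns $M_g$, so that $M_g^\top\hat\zeta=p_g^\top\zeta$.
For any system \eqref{eq:Linear}, the variables $\vartheta:=(\Gamma\otimes I)\theta$, $\eta:=\Gamma y$, and $z$ obey the autonomous $C^1$ equation
\begin{align}
	\begin{split}
	\dot\vartheta&=(I_{N-1}\otimes A_0)\vartheta+(I_{N-1}\otimes b_0)\eta,\\
	\dot\eta&=(I_{N-1}\otimes c_0^\top)\vartheta+a_0\eta-\sum_gM_gH_g(z_g,M_g^\top\eta)+\Gamma d,\\
	\dot z_g&=F_g(z_g,M_g^\top\eta).
	\end{split}\label{eq:Reduced}
\end{align}
If $\tl y\to0$ and $z\to z^*$, then $(\vartheta,\eta,z)\to(0,0,z^*)$, and this limit is an equilibrium of \eqref{eq:Reduced}.
Multiplying the second equation by $\hat\zeta^\top$ shows that every equilibrium of this form satisfies
\begin{align}
	\sum_{g\in\cC}(p_g^\top\zeta)H_g(z_g^*,0)=\zeta^\top d. \label{eq:Balance}
\end{align}

{\it (Choice of the disturbance):}
The right-hand side of \eqref{eq:Balance} can be given any real value.
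If all controllers in $\cC$ are static, choose $d$ so that \eqref{eq:Balance} is false. The set in the theorem is then empty for every system \eqref{eq:Linear}.

Otherwise, exactly one site $g_0\in\cC$ is dynamic, and $n_{g_0}=1$.
Pick a real number $v^*$ different from both limits of $H_{g_0}(\cdot,0)$ at $\pm\infty$.
Then $Z:=\{z_{g_0}:H_{g_0}(z_{g_0},0)=v^*\}$ is compact.
Choose $d$ so that \eqref{eq:Balance} is equivalent to $z_{g_0}^*\in Z$.

For any $z^*$, the linearization of controller $g$ at $(z_g^*,0)$ has the transfer function
\begin{align*}
	Y_g(\lambda):=\frac{\partial H_g}{\partial\vr_g}+\frac{\partial H_g}{\partial z_g}(\lambda I-J_g)^{-1}\frac{\partial F_g}{\partial\vr_g},\qquad J_g:=\frac{\partial F_g}{\partial z_g}.
\end{align*}
It is proper, with denominator $D_g(\lambda):=\det(\lambda I-J_g)$ of degree $n_g$.
Since $Z$ is compact and the other controllers in $\cC$ are static, there are $\lambda_0,\kappa>0$ such that
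\begin{align}
	\Big\|\sum_{g\in\cC}Y_g(\lambda)M_gM_g^\top\Big\|\leq\kappa\qquad\text{for all real }\lambda\geq\lambda_0\text{ and all }z_{g_0}^*\in Z. \label{eq:Kappa}
\end{align}
These constants do not depend on the system \eqref{eq:Linear}, which is still to be chosen.

{\it (Choice of the system):}
Take $A_0=-\operatorname{diag}(1,2,\dots,4n+2)$, $b_0=1_{4n+2}$, and $a_0=0$.
The reciprocal of the transfer function of \eqref{eq:Linear} is then
\begin{align*}
	\chi(\lambda)=\lambda-\sum_{k=1}^{4n+2}\frac{c_{0,k}}{\lambda+k}.
\end{align*}
Choose $c_0$ so that
\begin{align}
	\chi(\lambda_0+l)=(-1)^l(\kappa+1),\qquad l=0,\dots,4n+1. \label{eq:Interp}
\end{align}
This is possible because the Cauchy matrix $[1/(\lambda_0+l+k)]$ is nonsingular.

{\it (Instability of every candidate limit):}
Let $(0,0,z^*)$ be any equilibrium of \eqref{eq:Reduced}, so that $z_{g_0}^*\in Z$.
The vector $\hat\zeta$ is orthogonal to $M_g$ for all $g\notin\cC$.
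By \eqref{eq:Kappa} and \eqref{eq:Interp}, Lemma \ref{lem:Root} in the Appendix applies on the intervals $[\lambda_0+2l,\lambda_0+2l+1]$, $l=0,\dots,2n$.
It yields $\lambda>0$ and $\eta\neq0$ such that no $D_g(\lambda)$ vanishes and
\begin{align*}
	\Big(\chi(\lambda)I+\sum_gY_g(\lambda)M_gM_g^\top\Big)\eta=0.
\end{align*}
The vector with components $\eta\otimes(\lambda I-A_0)^{-1}b_0$, $\eta$, and $(\lambda I-J_g)^{-1}(\partial F_g/\partial\vr_g)M_g^\top\eta$ is then an eigenvector of the Jacobian of \eqref{eq:Reduced}, with eigenvalue $\lambda$.

By Lemma \ref{lem:Null}, the solutions of \eqref{eq:Reduced} that converge to any of these equilibria start in a null set.
The map $(x,z)\mapsto(\vartheta,\eta,z)$ is linear and onto, so the preimage of that set is null as well.
\end{IEEEproof}

For controllers at the edges, the vector $\zeta$ given for (C1) has no zero entry.
The disturbance in Theorem \ref{thm:Lower} can then be supported on any single prescribed node.

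Combining Theorem \ref{thm:Lower} with Proposition \ref{prop:Sufficiency} gives the main result.

\begin{thm}\label{thm:Main}
In the constant scalar case, fix either placement and orders $n_1,\dots,n_K\geq0$.
Regular controllers of these orders that achieve (P1) and (P2) exist if and only if \eqref{eq:Cut} holds.
\end{thm}

\begin{cor}\label{cor:Least}
In the constant scalar case, the least total order of regular controllers that achieve (P1) and (P2) is as follows.
\begin{enumerate}
	\item At the nodes, it is $N$.
	\item At the edges, it is the least number $n^*(\cG)$ of edges in a two-edge-connected spanning multigraph made of copies of edges of $\cG$.
	One has $N\leq n^*(\cG)\leq2(N-1)$.
	For $N\geq3$, the lower bound is attained if and only if $\cG$ is Hamiltonian, and the upper bound if and only if $\cG$ is a tree.
	Computing $n^*(\cG)$ is NP-hard.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
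At the nodes, \eqref{eq:Cut} reads $n_i+n_j\geq2$ for $i\neq j$.
It holds when all $n_i=1$, and if some $n_i=0$ it forces $n\geq2(N-1)\geq N$.

At the edges, \eqref{eq:Cut} is the definition of two-edge-connectivity for the multigraph with multiplicities $n_g$.
All its degrees are at least two, so $n\geq N$.
Equality holds only if it is connected and two-regular, which for $N\geq3$ means that it is a Hamiltonian cycle. Conversely, such a cycle satisfies \eqref{eq:Cut}.
A doubled spanning tree gives $n=2(N-1)$. This is optimal if $\cG$ is a tree, since each edge is then a cut.
If $\cG$ has a cycle of length $l\geq3$, use its edges once and attach the other nodes by doubled edges. This gives $n=l+2(N-l)<2(N-1)$.
Hardness follows from the NP-completeness of the Hamiltonian cycle problem \cite{Karp72}.
\end{IEEEproof}

\begin{rem}\label{rem:Limits}
The limit condition in the definition of regularity cannot be omitted from Theorem \ref{thm:Lower}.
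Take $N=2$, one edge of unit weight, and the controller $\dot z=\vr^2$, $v=z\sin z+z\vr$, whose output map oscillates like a Nussbaum function \cite{Nussbaum83}.
For any system \eqref{eq:Linear} and any $d$, the equation $2z\sin z=B^\top d$ has arbitrarily large simple roots.
At a sufficiently large root $z^*$, the Jacobian of \eqref{eq:Reduced} has a simple zero eigenvalue, and all its other eigenvalues have negative real part.
On the center manifold, $\vr=a(z-z^*)+O(|z-z^*|^2)$ with $a\neq0$, so $\dot z=a^2(z-z^*)^2+O(|z-z^*|^3)$.
This saddle-node attracts a nonempty open set.
We do not know whether the limit condition can be omitted from Theorem \ref{thm:Main}, where all initial conditions and all admissible systems are involved.
\end{rem}

\section{Example: Van der Pol Oscillators}

Consider the network in \cite[Section V]{Kim15}, which consists of the four admissible oscillators
\begin{align*}
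	\dot x_{i,1}=x_{i,2},\qquad\dot x_{i,2}=-x_{i,1}+\nu(x_{i,2}-x_{i,2}^3/3)+u_i+d_i,\qquad y_i=x_{i,2},
\end{align*}
with $\nu>0$ unknown, on the graph with incidence matrix
\begin{align*}
	B=0.3\begin{bmatrix}1&0&0&0&2\\-1&3&2&0&0\\0&-3&0&1&0\\0&0&-2&-1&-2\end{bmatrix}.
\end{align*}
First let the four disturbances be constant.
The edge design of \cite{Kim15} has $25$ states, and its reduction to a spanning tree has six.
Edges $1$, $2$, $4$, and $5$ form a Hamiltonian cycle, and $6p_1+2p_2+6p_4-3p_5=0$.
Taking these coefficients as the $e_g$, with $\gamma_g=1/|e_g|$, Theorem \ref{thm:Design} shows that
\begin{align*}
	\dot z_g&=\vr_g+\vr_g^2,&v_g&=z_g(1+\vr_g),\qquad g=1,2,4,\\
	\dot z_5&=\vr_5-\vr_5^2,&v_5&=z_5(1-\vr_5),\qquad v_3=0
\end{align*}
synchronizes the outputs for every $\nu$, every $d$, and every initial condition.
By Corollary \ref{cor:Least}, no regular controllers with fewer than these four states achieve (P1) and (P2).
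If edge $4$ is removed, the graph becomes a triangle with a pendant edge, and the least order rises to five.

Next, as in \cite{Kim15}, let $d_1,d_2$ be constant and let $d_3,d_4$ be sinusoids of unit frequency.
Add a constant mode to the exosystems of nodes $3$ and $4$.
Corollary \ref{cor:Nodes} then gives node controllers of orders $1,1,3,3$, in place of the orders $2,2,3,3$ used in \cite{Kim15}.

\section{Conclusion}

We have shown that the redundancy in a network of internal models can store the adaptive coupling gain.
For constant scalar disturbances and regular controllers achieving (P1) and (P2), this yields the least possible order, which is characterized by the presence of two states on every cut.
The adaptive states of \cite{Kim15} can all be removed at the nodes, while at the edges the saving ranges from none on a tree to $N-2$ states, relative to the spanning-tree design, on a Hamiltonian graph.
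The proof of the lower bound uses unstable linear systems and the symmetry of $\sum_gY_gM_gM_g^\top$, which comes from the outputs being scalar.
The exact least order under (P1) alone, or for vector outputs, remains open; Proposition \ref{prop:OneState} determines it to within one state in the cases covered there.

\appendix

The first lemma is taken from \cite[Lemmas 1 and 2 and the proofs of Theorems 1 and 2]{Kim15}.

\begin{lem}\label{lem:Storage}
Let \eqref{eq:System} be iOFP and $T\in\{L,\Pi\}$. Define $U(x):=\frac12\sum_{i\neq j}(-T_{ij})\Phi(x_i,x_j)$.
Then $U$ is bounded above and below by class $\cK_\infty$ functions of $\|\tl x\|$, and
\begin{align*}
	\dot U\leq\sigma y^\top(T\otimes I_q)y+y^\top(T\otimes I_q)(u+d).
\end{align*}
\end{lem}

\begin{lem}\label{lem:Root}
Let $M_1,\dots,M_K\in\bR^k$ and $\cC\subseteq\{1,\dots,K\}$, and suppose that some nonzero vector is orthogonal to all $M_g$ with $g\notin\cC$.
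Let $Y_g$ be real proper rational functions, written over nonzero polynomial denominators $D_g$ whose degrees sum to $n$.
Suppose that there are $\kappa>0$, a real function $\chi$, and $2n+1$ disjoint compact real intervals, on each of which
\begin{enumerate}
	\item $\chi$ is continuous, exceeds $\kappa$ at one endpoint, and is less than $-\kappa$ at the other;
	\item $\|\sum_{g\in\cC}Y_g(\lambda)M_gM_g^\top\|\leq\kappa$ at every point where no $D_g$ vanishes.
\end{enumerate}
Then one of the intervals contains a point $\lambda$ at which no $D_g$ vanishes and the matrix $\chi(\lambda)I+\sum_gY_g(\lambda)M_gM_g^\top$ is singular.
\end{lem}

\begin{IEEEproof}
Define
\begin{align*}
	W:=\sum_gY_gM_gM_g^\top,\qquad W_0:=\sum_{g\notin\cC}Y_gM_gM_g^\top,\qquad D:=\prod_gD_g.
\end{align*}
Let $r$ be the rank of $W_0$ over the field of rational functions. By the orthogonality assumption, $r<k$.
Let $\delta$ be a nonzero $r\times r$ minor of $W_0$, with $\delta:=1$ if $r=0$.
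By the Cauchy--Binet formula, $\delta$ is a linear combination, with constant coefficients, of products of the $Y_g$ over $r$ distinct indices.
Hence $D\delta$ is a nonzero polynomial of degree at most $n$.
The polynomials $D$ and $D\delta$ have at most $2n$ roots together, so one of the intervals contains none of them.

On this interval, $W_0(\lambda)$ is continuous, real symmetric, and of constant rank $r$.
The numbers of its positive and of its negative eigenvalues are lower semicontinuous and have a constant sum, so both are constant.
Since $r<k$, there is a fixed index $j$ such that the $j$-th smallest eigenvalue of $W_0(\lambda)$ is zero on the whole interval.
By Weyl's inequality, the $j$-th smallest eigenvalue $\epsilon_j(\lambda)$ of $W(\lambda)$ satisfies $|\epsilon_j(\lambda)|\leq\kappa$ there.
The continuous function $\chi+\epsilon_j$ thus has opposite signs at the two endpoints, and any of its zeros is the required point.
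\end{IEEEproof}

The last lemma is a standard consequence of the center-stable manifold theorem; cf.\ \cite{Lee19}.

\begin{lem}\label{lem:Null}
Consider a $C^1$ vector field on $\bR^k$, and let $\Omega$ be a set of equilibria at each of which the Jacobian has an eigenvalue with positive real part.
The points whose solutions converge to a point of $\Omega$ form a null set.
\end{lem}

\begin{IEEEproof}
Near a point of $\Omega$, the time-one map is a $C^1$ local diffeomorphism whose derivative at that point has an eigenvalue of modulus greater than one.
By \cite[Theorem III.7]{Shub87}, the point has an open neighborhood such that every point whose forward iterates all stay in this neighborhood lies on a fixed Lipschitz disc of dimension less than $k$.
Countably many of these neighborhoods cover $\Omega$.
A solution that converges to a point of $\Omega$ eventually stays in one of them, and so lies on the corresponding disc at some integer time $j$.
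Each time-$j$ map is a $C^1$ diffeomorphism between open sets, so the preimage of a disc under it is null.
The set in question is contained in a countable union of such preimages.
\end{IEEEproof}

\end{document}
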